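# On the Optimality of Tangent Kernels Among Data-Dependent Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The best kernel for kernel regression (KR) is known in two extreme cases: it is the prior kernel if the labels may not be consulted, and the posterior kernel if they may be consulted freely. We study the range in between, where the kernel may depend on $B$ nats of label information. For polynomial models with $p$ parameters that obey dimension-free norm and moment bounds, and for every prior, we show that tangent kernels are optimal. With $p\ll n\ll p^2$ samples, any rule for choosing a kernel is matched by choosing a neural tangent kernel, at an extra cost of $o(p)$ nats. With $p^\ell\ll n\ll p^{\ell+1}$, the tangent kernel of order $\ell$ takes over. The reason is a regularity theorem: after conditioning on $O(n^{1/(\ell+1)})$ further nats, every posterior kernel is a tangent kernel plus a part that no $n$-dimensional space can capture. For Gaussian multi-index targets, we deduce the exact limiting risk of the best data-dependent kernel at each information budget.

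## 1 Introduction

A trained neural network is often well described by KR with its final neural tangent kernel (NTK) (Jacot et al., 2018; Fort et al., 2020; Long, 2021; Atanasov et al., 2022). This raises the question of what an ideal kernel learner would produce. Simon (2022) showed that, if the kernel may depend arbitrarily on the data, the posterior second moment of the target is optimal. He suggested that a trained NTK might be understood as a kernel conditioned on the data in a similar sense.

The unrestricted problem cannot test this suggestion. Its optimal kernel has rank one on the training set and already contains the Bayes predictor, so the regression step has nothing left to do. We therefore limit the amount of label information in the kernel, and place no other restriction on it. We prove three results.

1. After a small amount of further conditioning, every posterior kernel agrees with a tangent kernel at the posterior mean, in the norm relevant to $n$ samples (Theorem 1). The posterior need not be concentrated.
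2. Consequently, tangent kernels are optimal among all data-dependent kernels with essentially the same information (Theorem 3).
3. For Gaussian multi-index targets, the optimal risk has an explicit limit (Theorem 5).

Lower bounds for *fixed* kernels follow from dimension counting (Kamath et al., 2020; Abbe et al., 2022), and rotation-invariant kernels with $d^\ell\ll n\ll d^{\ell+1}$ learn only polynomials of degree $\ell$ (Ghorbani et al., 2021). This is the zero-information endpoint of Theorem 5. Sharp results for *learned* kernels concern particular algorithms, typically a few gradient steps (Ba et al., 2022; Damian et al., 2022). The closest is that of Dandi et al. (2024). They conjecture that a two-layer network which has learned a subspace fits only functions of low degree off that subspace, and they prove this for one step with $n\asymp d$. We find that the same function spaces govern all kernels, though our notion of learning is informational and does not settle their conjecture. In approximation theory, choosing a space from a list leads to library widths (Temlyakov, 1998), and Bonito et al. (2020) obtain upper bounds from local Taylor spaces. Our work supplies a converse for such constructions in high dimension.

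Section 2 fixes notation. Section 3 states and discusses the results, and Section 4 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

The inputs $X=(x_1,\dots,x_n)$ are i.i.d. from a measure $\mu_x$ on $\mathbb R^d$. The target $f$ is drawn independently from a prior, and the labels are $Y=f(X)$. KR with kernel $K$ has predictor and risk

$$\hat f(x)=K(x,X)K(X,X)^{+}Y,\qquad \mathcal E=\mathbb E\|\hat f-f\|^2. \tag{1}$$

Here $\|\cdot\|$ is the norm of $L^2(\mu_x)$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $P_V$ for the orthogonal projection onto $V$, and $a\ll b$ for $a/b\to0$. Our lower bounds use only that $\hat f$ lies in a space of dimension at most $n$ determined by $K$ and $X$. They therefore also cover ridge penalties and early stopping.

We identify a kernel with its integral operator on $L^2(\mu_x)$ and let $\|K\|_{(n)}$ be the sum of its $n$ largest singular values. For a random function $\rho$, Ky Fan's principle gives

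$$\big\|\mathbb E[\rho\otimes\rho]\big\|_{(n)}=\max_{\dim V\le n}\mathbb E\|P_V\rho\|^2. \tag{2}$$

**Models.** A *model* of degree $q$ and size $\Lambda\ge1$ is a family

$$f_\theta=\sum_{k=0}^q L_k\theta^{\otimes k},\qquad \theta\in\mathbb R^p,\quad |\theta|\le1, \tag{3}$$

where the linear maps $L_k$ satisfy $\|L_kT\|\le\Lambda|T|$ for all tensors $T$ of order $k$. We may take each $L_k$ invariant under permutations of the tensor factors. We think of $q$ and $\Lambda$ as fixed and $p$ as large. Appendix C shows that such models approximate networks of fixed width and depth with bounded weight norms, on a broad class of high-dimensional inputs.

**Tangent kernels.** Fix an order $\ell\ge0$. The *tangent kernel* at $m\in\mathbb R^p$ is

$$\Theta_m(x,x')=\sum_{i=0}^{\ell}\big\langle\nabla_\theta^i f_m(x),\nabla_\theta^i f_m(x')\big\rangle.$$

Its feature space $S_m$ is spanned by the parameter derivatives of order at most $\ell$, and has dimension at most $N=\binom{p+\ell}{\ell}$. For $\ell=1$, this kernel is the NTK plus $f_m\otimes f_m$. The extra term leaves the feature space unchanged if the model has a linear output layer.

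## 3 Posterior Kernels and Tangent Kernels

There are three ways in which the kernel might depend on the labels.

- **Setting 1:** it does not depend on them.
- **Setting 2:** it depends on them arbitrarily.
- **Setting 3:** a possibly randomized rule maps the data to a message $M$ with at most $e^B$ values, and the kernel is any function of $(M,X)$.

Simon (2022) treats the first two. Setting 3 interpolates between them and includes any kernel whose learned weights are stored in $B$ nats. Let $\mathcal E^*(n,B)$ be the infimum of the risk in Setting 3. The natural scale is $B\asymp p$, since $O(p)$ nats specify $f_\theta$ to any fixed accuracy.

Given $(M,X)$, KR is linear in $Y$. The best linear predictor is KR with the second-moment kernel (Simon, 2022, Proposition 1). Hence the best kernel for a given message is the partially conditioned posterior kernel

$$\mathbb E[f(x)f(x')\mid M,X].$$

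The message is arbitrary, so we must understand this kernel for an arbitrary distribution of $\theta$.

### 3.1 The Structure of the Posterior Kernel

Let $\theta$ have any distribution on the unit ball. Call a finitely valued function $m=m(\theta)$ *centered* if $\mathbb E[\theta\mid m]=m$. Write

$$f_\theta=\tau+\rho,\qquad \tau=\sum_{i=0}^{\ell}\frac1{i!}\big\langle\nabla_\theta^i f_m,(\theta-m)^{\otimes i}\big\rangle\in S_m,$$

and define

$$K_m^{\rm post}=\mathbb E[f_\theta\otimes f_\theta\mid m],\qquad K_m^{\rm tan}=\mathbb E[\tau\otimes\tau\mid m].$$

For $\ell=1$, centering gives

$$K_m^{\rm tan}(x,x')=f_m(x)f_m(x')+\nabla_\theta f_m(x)^\top\operatorname{Cov}(\theta\mid m)\,\nabla_\theta f_m(x'). \tag{4}$$

This is a rank-one spike plus the NTK at the posterior mean, preconditioned by the posterior covariance.

**Theorem 1 (Regularity of posterior kernels).** *Take any input measure, any model (3) and any distribution of $\theta$. For every $n\ge1$ and $\varepsilon\in(0,1]$, there is a centered $m$ with at most*

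$$\exp\big(C_q\,\varepsilon^{-6}\,n^{1/(\ell+1)}\big)$$

*values such that*

$$\mathbb E\,\big\|\mathbb E[\rho\otimes\rho\mid m]\big\|_{(n)}\le\varepsilon^2\Lambda^2. \tag{5}$$

*If $n\ge N$, then also*

$$\mathbb E\,\big\|K_m^{\rm post}-K_m^{\rm tan}\big\|_{(n)}\le C_q\,\varepsilon\Lambda^2. \tag{6}$$

*The constant $C_q$ depends only on $q$.*

The proof is in Appendix A.

**Remark.** Equation (4) is familiar from the linearized Laplace approximation (MacKay, 1992), which relies on a concentrated posterior. Theorem 1 works for a different reason. When $n\ll p^{\ell+1}$, the variable $m$ carries only $o(p)$ nats, and both $\theta-m$ and $\rho$ can remain of order one. The remainder is spread over too many directions for an $n$-dimensional space to capture.

**Remark.** The exponent $1/(\ell+1)$ is sharp. Let $f_\theta=L\theta^{\otimes(\ell+1)}$, with $L$ isometric on symmetric tensors, and let $\theta$ be uniform on the unit sphere in dimension $p=\lfloor n^{1/(\ell+1)}\rfloor$. The whole model spans at most $n$ dimensions, so the left side of (5) is $\mathbb E|\theta-m|^{2\ell+2}$. Making this small requires $e^{\Omega(p)}$ values.

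It follows that a short list of tangent spaces is as good as any subspace.

**Corollary 2.** *In the setting of Theorem 1, there is a set $\mathcal C$ in the unit ball, with $\log|\mathcal C|\le C_q\varepsilon^{-6}(n+N)^{1/(\ell+1)}$, such that every space $V$ of dimension at most $n$ satisfies*

$$\mathbb E\min_{m\in\mathcal C}\operatorname{dist}(f_\theta,S_m)^2\le\mathbb E\operatorname{dist}(f_\theta,V)^2+\varepsilon^2\Lambda^2.$$

**Proof of Corollary 2.** Apply Theorem 1 with $n+N$ in place of $n$, and let $\mathcal C$ be the range of $m$. Since $\tau\in S_m$,

$$\operatorname{dist}(f_\theta,V)^2\ge\operatorname{dist}(f_\theta,V+S_m)^2=\|\rho\|^2-\|P_{V+S_m}\rho\|^2.$$

The first term is at least $\operatorname{dist}(f_\theta,S_m)^2$. The second has mean at most $\varepsilon^2\Lambda^2$, by (2) and (5). ∎

### 3.2 The Optimal Kernel on a Budget

Given a list of finite-rank kernels, the *selection rule* runs KR with each and keeps one with the smallest training error. Write $\|h\|_n^2=\frac1n\sum_i h(x_i)^2$. As a safeguard, the rule uses the zero kernel if some $h$ in one of the feature spaces has $\|h\|>2\|h\|_n$. That event depends only on $X$, so selection from $e^B$ kernels has budget $B$.

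We will need the moment condition

$$\|h\|_{L^4(\mu_x)}\le\kappa\|h\|. \tag{7}$$

For log-concave $\mu_x$, it holds for all polynomials in $x$, with $\kappa$ depending only on their degree (Carbery and Wright, 2001).

**Theorem 3 (Tangent kernels are optimal).** *Fix $q,\Lambda,\kappa$, $\ell\ge1$ and $\varepsilon\in(0,1]$. There is a constant $C$ for which the following holds. Suppose that (7) holds on the linear span of a model (3). Take any prior under which $\|f-f_\theta\|\le\zeta\le1$ almost surely, for some random $\theta$. If $n\ge C(p^\ell+B)$, there is a list of at most*

$$\exp\big(B+Cn^{1/(\ell+1)}\big)$$

*tangent kernels $\Theta_m$, fixed before seeing any data, for which the selection rule has*

$$\sqrt{\mathcal E}\le\sqrt{\mathcal E^*(n,B)}+6\zeta+\varepsilon.$$

For $p^\ell\ll n\ll p^{\ell+1}$ and $B\asymp p$, the extra information is a vanishing fraction of the budget. In particular, when $p\ll n\ll p^2$, no kernel uses label information better than an NTK.

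**Proof of Theorem 3.** Take a rule of budget $B$ whose root risk is at most $\sqrt{\mathcal E^*}+\varepsilon/4$. Fix a value of $X$ at which its conditional risk is no larger. This leaves the law of $(f,\theta)$ unchanged, and the predictor now lies in a space $V_M$ of dimension at most $n$. Therefore

$$\big(\mathbb E\operatorname{dist}(f_\theta,V_M)^2\big)^{1/2}\le\sqrt{\mathcal E^*}+\zeta+\varepsilon/4.$$

Apply Corollary 2, with accuracy $\varepsilon/(4\Lambda)$, to the law of $\theta$ given each value of $M$. Since $N\le n$, the union $\mathcal C$ of the resulting sets has the stated size, and

$$\Big(\mathbb E\min_{m\in\mathcal C}\operatorname{dist}(f,S_m)^2\Big)^{1/2}\le\sqrt{\mathcal E^*}+2\zeta+\varepsilon/2.$$

For large $C$, the sample size exceeds any given multiple of $N+\log|\mathcal C|$. Lemma 7 in Appendix B, with $f'=f_\theta$, then shows that selection adds at most $4\zeta+\varepsilon/2$ to this bound. ∎

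The last step also allows us to enlarge the spaces $S_m$, provided that their dimension stays $O(p^\ell)$ and (7) still holds. This gives a concrete form of the result for multi-index targets. For a subspace $U\subset\mathbb R^d$ of dimension $r$, let

$$K_U(x,x')=(1+x^\top P_Ux')^q\,(1+x^\top x')^\ell. \tag{8}$$

Its feature space $\mathcal P_U^q$ is spanned by products of a polynomial of degree at most $q$ in $P_Ux$ and a polynomial of degree at most $\ell$ in $x$.

**Corollary 4 (Multi-index targets).** *Let $\mu_x$ be centered and log-concave, with Poincaré constant bounded independently of $d$. Let $f(x)=g(W^\top x)$, where $g:\mathbb R^r\to\mathbb R$ is a fixed continuous function of polynomial growth. Let $W$ have any distribution on $d\times r$ matrices with columns of norm at most one. Suppose that $\ell\ge1$, $d^\ell\ll n\ll d^{\ell+1}$ and $B=O(d)$. Then for every $\varepsilon>0$ there is a $q$ such that, for large $d$, selection from $e^{B+o(d)}$ kernels (8) has risk at most $\mathcal E^*(n,B)+\varepsilon$.*

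The proof is in Appendix C.

**Remark.** For $\ell=1$, the space $\mathcal P_U^q$ is the NTK feature space of the network $\sum_i a_i(u_i^\top x+b_i)^{q+1}$ with $\binom{q+r}{r}$ generic neurons satisfying $u_i\in U$. For Gaussian inputs, a two-layer ReLU network of width independent of $d$ works as well (Appendix C).

### 3.3 The Optimal Risk

Now let $\mu_x=\mathcal N(0,I_d)$, and let $W$ be uniform among $d\times r$ matrices with orthonormal columns. The link $g$ may be any fixed function that is square integrable under $\mathcal N(0,I_r)$.

For an $r\times r$ matrix $0\preceq\Delta\preceq I$, expand

$$g\big((I-\Delta)^{1/2}z+\Delta^{1/2}z'\big)$$

in Hermite polynomials of independent standard Gaussian vectors $z$ and $z'$. Let $\Psi_\ell(\Delta)$ be the squared norm of the terms whose degree in $z'$ exceeds $\ell$. Define

$$\psi_\ell(b)=\min\big\{\Psi_\ell(\Delta):\ 0\preceq\Delta\preceq I,\ \det\Delta\ge e^{-2b}\big\}.$$

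**Theorem 5 (Exact tradeoff between samples and information).** *If $\ell\ge1$, $d^\ell\ll n\ll d^{\ell+1}$ and $B/d\to b\in[0,\infty)$, then*

$$\mathcal E^*(n,B)\longrightarrow\psi_\ell(b).$$

*If the message may instead take arbitrary values subject to $I(M;Y\mid X)\le B$, the optimal risk tends to $\check\psi_\ell(b)$, where $\check\psi_\ell$ is the greatest convex minorant of $\psi_\ell$.*

The proof is in Appendix C. For a single index, write $g=\sum_kc_kh_k$ in normalized Hermite polynomials. The Hermite addition formula gives

$$\psi_\ell(b)=\sum_k c_k^2\;\mathbb P\big\{\operatorname{Bin}(k,e^{-2b})>\ell\big\}. \tag{9}$$

At $b=0$, this is the fixed-kernel risk $\sum_{k>\ell}c_k^2$. Thus choosing among $e^{o(d)}$ arbitrary kernels gains nothing in the limit.

### 3.4 Discussion

**Alignment and low rank.** Simon (2022) proposed these as signatures of a good adaptive kernel. In (4) they correspond to the spike $f_m\otimes f_m$, which is all that survives as the posterior covariance vanishes. At a finite budget, the tangent term is essential. If $K(X,X)$ has rank $o(d)$, then (1) lies in a space of dimension $o(d)$, and the proof of Theorem 5 gives the lower bound $\psi_0(b)$. For $g=h_2$, this is $2e^{-2b}-e^{-4b}$. An NTK with the same budget achieves $\psi_1(b)=e^{-4b}$.

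**Samples versus information.** If $\sum_k\binom{k}{\ell+1}c_k^2$ is finite and nonzero, dominated convergence in (9) gives

$$\psi_\ell(b)\sim e^{-2(\ell+1)b}\sum_k\binom{k}{\ell+1}c_k^2\qquad(b\to\infty).$$

To leading order, a small risk $\varepsilon$ therefore costs $\frac{d}{2(\ell+1)}\log\frac1\varepsilon$ nats. The curve need not be convex. For $g=h_3$ we have $\psi_1(b)=3e^{-4b}-2e^{-6b}$, which is flat at $b=0$.

**Trained kernels.** The lower bounds do not depend on how $M$ was produced. They also cover kernels pretrained on other data, with $I(M;f\mid X)$ as the budget.

For a single index $w$, suppose that pretraining returns a unit vector $u$ and that $(u,w)$ has a rotation-invariant law, as it does for SGD from an isotropic initialization. Suppose also that $\langle u,w\rangle$ has density at most $e^{o(d)}$, stays away from $\pm1$, and has square tending to $1-e^{-2b}$. An independent overlap has density proportional to $(1-s^2)^{(d-3)/2}$, so $I(u;w)\le bd+o(d)$. The kernel (8) with $U=\mathbb Ru$ and large $q$ has risk arbitrarily close to $\psi_\ell(b)$. Such training therefore lands on the curve (9) wherever it is stopped.

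## 4 Conclusions

We asked what the best data-dependent kernel looks like when its access to the labels is limited. For the models considered here, it can be taken to be a tangent kernel whose order is set by the sample size. Equations (4) and (6) give a precise form to the proposed correspondence between NTKs and conditioned kernels.

The results concern statistical optimality. The selection rule searches an exponentially long list, and we do not show that gradient descent finds an optimal base point for a general prior. We also do not determine the risk at the transitions $n\asymp p^\ell$. Finally, networks of width proportional to $d$ generally violate the assumption that $\Lambda$ is bounded.

## Appendix A: Regularity Proofs

The main step is to show that, if $v^{\otimes j}$ correlates with a low-dimensional space, then $v$ correlates with one of a few known directions.

The closest earlier result is due to Diakonikolas and Kane (2020). They cover the vectors whose tensor power lies *almost entirely* in an $n$-dimensional space by $(n/\varepsilon)^{O_j(n^{1/j})}$ balls. We need vectors with only a small constant correlation, and these have no small cover in general. Gaussian observations have been used to localize measures by Barak et al. (2017) and Eldan (2020).

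**Lemma 6.** *Let $A:(\mathbb R^p)^{\otimes j}\to\mathbb R^n$ be linear and permutation invariant, with operator norm at most one. Let $\eta\in(0,1]$. There is a set $\mathcal L$ of unit vectors, with $\log|\mathcal L|\le C_j\eta^{-2}n^{1/j}$, such that*

$$|v|\le1,\quad |Av^{\otimes j}|\ge\eta\quad\Longrightarrow\quad\max_{u\in\mathcal L}\langle u,v\rangle\ge\frac{\eta}{64j}.$$

**Proof of Lemma 6.** For a linear map $G$ on tensors, write $G[y]=G(\,\cdot\otimes y)$. The quadratic form $y\mapsto\|G[y]\|_F^2$ has trace $\|G\|_F^2$. Let $F_t(G)$ be the span of its top $t$ eigenvectors, with ties broken measurably, or the whole space if $t\ge p$. Then

$$y\perp F_t(G)\quad\Longrightarrow\quad\|G[y]\|_F^2\le\|G\|_F^2\,|y|^2/t. \tag{10}$$

Note that $\|A\|_F^2\le n$.

*Step 1: reducing the dimension.* Let $p_0=\lceil4j^2n/\eta^2\rceil$, and let $P$ project onto $F_{p_0}(A)$. Replacing one factor at a time and using (10) gives

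$$|Av^{\otimes j}-A(Pv)^{\otimes j}|\le j\sqrt{n/p_0}\le\eta/2.$$

Every $u$ in the range of $P$ has $\langle u,v\rangle=\langle u,Pv\rangle$. We may therefore assume that $p\le p_0$, provided that we treat all vectors in

$$\mathcal B=\{v:\ |v|\le1,\ |Av^{\otimes j}|\ge\eta/2\}.$$

*Step 2: finding a subspace from noisy observations.* Let $t=\lceil32j\eta^{-2}n^{1/j}\rceil$. Given vectors $y=(y_1,\dots,y_j)$, set $A_j=A$ and, for $i=j,\dots,1$, define

$$F_i=F_t(A_i),\qquad A_{i-1}=A_i[P_{F_i}^\perp y_i].$$

Thus $A_i$ acts on tensors of order $i$, and $A_0\in\mathbb R^n$. The space $F(y)=F_1+\dots+F_j$ has dimension at most $jt$.

Fix $v\in\mathcal B$ and take $y_i=v+z_i/\sqrt t$, with independent standard Gaussian vectors $z_i$. Both $A_i$ and $F_i$ are independent of $z_i$. Conditionally on them, the signal contributes at most $\|A_i\|_F^2/t$ to the mean of $\|A_{i-1}\|_F^2$, by (10). The noise contributes at most the same amount, by the trace identity, and the cross term has mean zero. Hence

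$$\mathbb E|A_0|^2\le n(2/t)^j\le\eta^2/16. \tag{11}$$

Let $a$ be the unit vector in the direction of $Av^{\otimes j}$, and put

$$T_i=A_i^\top a,\qquad s_i=\langle T_i,v^{\otimes i}\rangle.$$

The tensor $T_{i-1}$ is $T_i$ contracted with $P_{F_i}^\perp y_i$, so $\mathbb E|T_{i-1}|^2\le(1+1/t)\,\mathbb E|T_i|^2$. Since $|T_j|\le1$ and $t\ge j$, we have $\mathbb E|T_i|^2\le4$ for every $i$. Moreover,

$$s_i-s_{i-1}=\big\langle T_i,\ v^{\otimes(i-1)}\otimes\big(P_{F_i}v-P_{F_i}^\perp z_i/\sqrt t\big)\big\rangle.$$

The noise term has mean zero. Summing over $i$ and using (11) and Cauchy–Schwarz, we obtain

$$\eta/2\le s_j\le\eta/4+2j\big(\mathbb E|P_{F(y)}v|^2\big)^{1/2}.$$

With $\delta=\eta/(16j)$, this says that $\mathbb E|P_{F(y)}v|^2\ge4\delta^2$. Since $|v|\le1$, the event $|P_{F(y)}v|\ge\delta$ has probability at least $\delta^2$.

*Step 3: removing the observations.* Now take pure noise, $y_i=z_i/\sqrt t$. The likelihood ratio of the previous law to this one has second moment $e^{jt|v|^2}\le e^{jt}$. By Cauchy–Schwarz, for each $v\in\mathcal B$,

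$$\mathbb P\{|P_{F(y)}v|\ge\delta\}\ge\omega:=\delta^4e^{-jt}.$$

The law of $F(y)$ no longer depends on $v$.

Choose a $\delta/2$-net of $\mathcal B$, contained in $\mathcal B$, of size at most $(5/\delta)^{p_0}$. Draw $1+\lceil\omega^{-1}p_0\log(5/\delta)\rceil$ independent copies of $F(y)$. By a union bound, with positive probability every net point has projection at least $\delta$ on some copy. Fix such a draw. Every $v\in\mathcal B$ then has projection at least $\delta/2$ on some copy.

Let $\mathcal L$ be the union of $1/2$-nets of the unit spheres of these copies, each of size at most $5^{jt}$. For every $v\in\mathcal B$, some $u\in\mathcal L$ has $\langle u,v\rangle\ge\delta/4=\eta/(64j)$. Finally,

$$\log|\mathcal L|=O\big(jt+\log(p_0/\delta)\big)\le C_j\eta^{-2}n^{1/j}.\qquad∎$$

**Proof of Theorem 1.** We use an energy argument in the style of Frieze and Kannan (1999). Rescale so that $\Lambda=1$, and assume that $q>\ell$, since otherwise $\rho=0$.

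For centered $m$, both $m$ and $v=(\theta-m)/2$ lie in the unit ball, and

$$\rho=\sum_{\ell<j\le k\le q}\binom kj2^j\,L_k\big(v^{\otimes j}\otimes m^{\otimes(k-j)}\big). \tag{12}$$

The coefficients sum to at most $\Gamma=3^{q+1}$. Thus $\|\rho\|\le\Gamma$, and likewise $\|\tau\|\le\Gamma$. Put $\eta=\varepsilon/(2\Gamma)$ and $\gamma=\eta/(64q)$.

Start from the constant $m=\mathbb E\theta$. Suppose that the current centered $m$ violates (5). By (2), there are spaces $V_m$ of dimension at most $n$ with $\mathbb E\|P_{V_m}\rho\|^2>\varepsilon^2$. The event

$$G=\{\|P_{V_m}\rho\|\ge\varepsilon/2\}$$

then has probability at least $\eta^2$. On $G$, some pair $(j,k)$ in (12) satisfies

$$\big\|P_{V_m}L_k\big(v^{\otimes j}\otimes m^{\otimes(k-j)}\big)\big\|\ge\eta.$$

For each value of $m$, apply Lemma 6 to each of the maps $P_{V_m}L_k(\,\cdot\otimes m^{\otimes(k-j)})$. All of them have $j\ge\ell+1$, so the union of the resulting lists has size at most $\exp(C_q\varepsilon^{-2}n^{1/(\ell+1)})$. On $G$, let $u$ be the first vector in this union with $\langle u,v\rangle\ge\gamma$. Off $G$, let $u=0$.

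The function $m'=\mathbb E[\theta\mid m,u]$ is centered, by the tower property. Conditional expectation minimizes squared error, so

$$\mathbb E|\theta-m'|^2\le\mathbb E|\theta-m-2\gamma u|^2\le\mathbb E|\theta-m|^2-4\gamma^2\eta^2.$$

The initial value of $\mathbb E|\theta-m|^2$ is at most one. The process therefore stops after at most $C_q\varepsilon^{-4}$ steps, at an $m$ satisfying (5). Each step multiplies the number of values by at most $\exp(C_q\varepsilon^{-2}n^{1/(\ell+1)})$, which gives the stated count.

For (6), let $Q_m$ be the operator $h\mapsto\mathbb E[\tau\langle\rho,h\rangle\mid m]$. Then

$$K_m^{\rm post}-K_m^{\rm tan}=\mathbb E[\rho\otimes\rho\mid m]+Q_m+Q_m^*.$$

The range of $Q_m$ lies in $S_m$, so $R_m=(\ker Q_m)^\perp$ has dimension at most $N\le n$. Replacing $\rho$ by $P_{R_m}\rho$ does not change $Q_m$. Its trace norm is therefore at most $\Gamma\,\mathbb E[\|P_{R_m}\rho\|\mid m]$, which has mean at most $\Gamma\varepsilon$ by (2) and (5). Hence the left side of (6) is at most $\varepsilon^2+2\Gamma\varepsilon$. ∎

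## Appendix B: Selection Proofs

We use the following result of Oliveira (2016, Theorem 1.1). If (7) holds on a finite-dimensional space $S$, then with probability at least $1-\delta$,

$$\|h\|_n^2\ge\Big(1-C_0\kappa^2\sqrt{\tfrac{\dim S+\log(2/\delta)}{n}}\Big)\|h\|^2\quad\text{for all }h\in S, \tag{13}$$

where $C_0$ is an absolute constant.

**Lemma 7.** *Consider $s$ kernels with feature spaces $S_1,\dots,S_s$ of dimension at most $N$. Let $\|f\|\le R$ and $\|f-f'\|\le\zeta\le1$, and suppose that (7) holds on each $S_i+\mathbb Rf'$. If $n\ge C(R,\kappa,\varepsilon)(N+\log s)$, the selection rule satisfies*

$$\big(\mathbb E_X\|\hat f-f\|^2\big)^{1/2}\le\min_i\operatorname{dist}(f,S_i)+4\zeta+\varepsilon.$$

**Proof of Lemma 7.** KR with a finite-rank kernel is least squares on its feature space. Unless the safeguard applies, $\hat f$ therefore minimizes $\|h-f\|_n$ over $h\in\bigcup_iS_i$. Let $f^*$ minimize $\|h-f\|$ over the same set.

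Fix $\beta\in(0,1)$. Let $G$ be the event that $\|h\|\le(1+\beta)\|h\|_n$ on every $S_i+\mathbb Rf'$. By (13) with $\delta=\beta/s$, we have $\mathbb P(G)\ge1-\beta$ once $C$ is large enough. On $G$ the safeguard does not apply, and

$$\|\hat f-f\|\le\zeta+(1+\beta)\|\hat f-f'\|_n\le\zeta+(1+\beta)\big(\|f^*-f\|_n+\|f-f'\|_n\big).$$

The root mean square of the right side is at most $\zeta+(1+\beta)(\|f^*-f\|+\zeta)$.

The safeguard ensures that, on every sample,

$$\|\hat f\|\le2\|f\|_n\le2\|f-f'\|_n+2\|f'\|_n.$$

Also $\mathbb E\|f'\|_n^4\le\kappa^4(R+1)^4$. By Hölder's inequality, the complement of $G$ contributes at most

$$2\zeta+2\kappa(R+1)\beta^{1/4}+R\beta^{1/2}$$

to the root risk. Add the two contributions and take $\beta$ small. ∎

## Appendix C: Multi-Index Proofs

We first put multi-index functions into the form (3), using the classical Appell polynomials of $\mu_x$.

**Lemma 8.** *Let $\mu_x$ be centered and log-concave, with $\operatorname{Var}(h)\le\sigma^2\,\mathbb E|\nabla h|^2$ for all smooth $h$. Fix a finite set of polynomials $g$ of degree at most $q$ on $\mathbb R^r$. There is a model of degree $q+1$, with $p=rd+\binom{q+r}{r}$ and $\Lambda$ independent of $d$, that contains $g(W^\top x)$ for each such $g$ and each $W$ with columns of norm at most one. Each of its tangent spaces lies in some $\mathcal P_U^q$.*

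**Proof of Lemma 8.** Let $Z(s)=\mathbb Ee^{s^\top x}$, which is finite near zero. Define the symmetric tensors

$$\Pi_k(x)=\nabla_s^k\big[e^{s^\top x}/Z(s)\big]_{s=0}.$$

For $k\ge1$ and symmetric $T$, the generating function gives

$$\mathbb E\,\Pi_k=0,\qquad \partial_{x_i}\langle T,\Pi_k\rangle=k\langle T[e_i],\Pi_{k-1}\rangle.$$

Induction with the Poincaré inequality yields

$$\|\langle T,\Pi_k\rangle\|\le k!\,\sigma^k|T|. \tag{14}$$

By symmetrization, (14) holds for all $T$.

For a multi-index $\beta\in\mathbb N^r$, put

$$a_\beta(W;x)=\big\langle w_1^{\otimes\beta_1}\otimes\dots\otimes w_r^{\otimes\beta_r},\Pi_{|\beta|}(x)\big\rangle=\partial_\xi^\beta\big[e^{\xi^\top W^\top x}/Z(W\xi)\big]_{\xi=0}.$$

Leibniz's rule gives

$$(W^\top x)^\alpha=\sum_{\beta\le\alpha}\binom\alpha\beta\,\mathbb E_x\big[(W^\top x)^{\alpha-\beta}\big]\,a_\beta(W;x).$$

Each $w_i^\top x$ is centered and log-concave with variance at most $\sigma^2$, so these moments are bounded independently of $d$. Hence

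$$g(W^\top x)=\sum_{|\beta|\le q}c_\beta\,a_\beta(W;x),\qquad |(c,W)|\le R_0,$$

with $R_0$ independent of $d$.

Regard the right side as a function of the free parameter $\theta=(c,W)/R_0$. Each of its boundedly many terms is a bounded multiple of a coordinate projection of $\theta^{\otimes(|\beta|+1)}$, followed by the map in (14). This bounds $\Lambda$.

Finally, $a_\beta$ is a polynomial of degree at most $q$ in $W^\top x$, with coefficients that are polynomials in $W$ alone. Each derivative in $W$ introduces at most one additional coordinate of $x$. The tangent space at $(c,W)$ therefore lies in $\mathcal P_U^q$ for any $r$-dimensional $U$ containing the columns of $W$. ∎

**Proof of Corollary 4.** Over all $d$ and $W$, the laws of $W^\top x$ have a common exponential moment bound. Their weak closure is compact, and integrals of continuous functions of polynomial growth are continuous on it. Polynomials are dense in $L^2$ of each law in the closure. By compactness, for each $\zeta>0$ there is a finite set of polynomials such that, under each of these laws, one of them is within $\zeta$ of $g$.

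Apply Lemma 8 to this set, and follow the proof of Theorem 3 with each $S_m$ enlarged to $\mathcal P_U^q$. These spaces have dimension $O(d^\ell)$. They and the model consist of polynomials of bounded degree, so (7) holds. The extra budget is $O(n^{1/(\ell+1)})=o(d)$. Taking $\zeta$ and the accuracy small completes the proof. ∎

**Proof of Theorem 5.** We drop the subscript $\ell$ and assume that $d\ge2r$.

*Step 1: the approximation error.* Let $\mathcal P_U$ be the closure of $\bigcup_q\mathcal P_U^q$. It is spanned by the Hermite products of degree at most $\ell$ in the coordinates of $U^\perp$. Put

$$\Delta=W^\top P_U^\perp W,\qquad J(W,U)=-\tfrac12\log\det\Delta.$$

Polar decomposition gives $W=O_1(I-\Delta)^{1/2}+O_2\Delta^{1/2}$, where $O_1$ and $O_2$ have orthonormal columns in $U$ and $U^\perp$ respectively. Taking $z=O_1^\top x$ and $z'=O_2^\top x$, we find

$$\operatorname{dist}(f,\mathcal P_U)^2=\Psi(\Delta)\ge\psi\big(J(W,U)\big). \tag{15}$$

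The function $\Psi$ is continuous for polynomial $g$, and hence for all $g$ by $L^2$ approximation. The function $\psi$ is bounded and nonincreasing. It is also continuous. Indeed, for $b'<b$, the map $\Delta\mapsto\Delta^{b'/b}$ sends the constraint set for $b$ into that for $b'$, and moves each matrix by at most $2(b-b')$ in operator norm. It follows that $\check\psi$ is continuous and nonincreasing too.

*Step 2: the distribution of $\Delta$.* For fixed $U$, the matrix $\Delta$ has the matrix beta density (Muirhead, 1982, Theorem 3.3.1)

$$c_d\,(\det\Delta)^{(d-2r-1)/2}\det(I-\Delta)^{-1/2},\qquad 0\prec\Delta\prec I, \tag{16}$$

where $c_d\asymp d^{r^2/2}$. The same holds for fixed $W$ and uniform $U$. Multiplying (16) by $e^{(d-2r)J}$ gives $c_d/c_{2r}$ times the density for $d=2r$. Therefore, for any finite family $\mathcal U$ and $J_{\mathcal U}=\max_{U\in\mathcal U}J(W,U)$,

$$\log\mathbb E\,e^{(d-2r)J_{\mathcal U}}\le\log|\mathcal U|+O(\log d). \tag{17}$$

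*Step 3: the lower bounds.* Fix $\varepsilon>0$. Apply Lemma 8 and Corollary 2 to a sufficiently accurate Hermite truncation of $g$, and use (15). For every law $\nu$ of $W$, we obtain a family $\mathcal U$ such that

$$\mathbb E_\nu\,\psi(J_{\mathcal U})\le\mathbb E_\nu\operatorname{dist}(f,V)^2+\varepsilon\qquad\text{whenever }\dim V\le n. \tag{18}$$

Here $\log|\mathcal U|=O(n^{1/(\ell+1)})=o(d)$, uniformly in $\nu$.

Consider a rule with at most $e^B$ messages, and fix $X$. Apply (18) to the law of $W$ given each message, and take the union $\mathcal U$ of the resulting families. It has $e^{bd+o(d)}$ members. By (17) and Markov's inequality, $J_{\mathcal U}\le b+o(1)$ with probability $1-o(1)$. The risk is therefore at least $\psi(b)-\varepsilon-o(1)$, uniformly in $X$.

Now suppose only that $I(M;Y\mid X)\le B$. Let $\nu$ be the law of $W$ given $(M,X)$, and let $D_\nu$ be its relative entropy with respect to the prior. By data processing and the independence of $X$ and $W$, we have $\mathbb ED_\nu\le B$. The Donsker–Varadhan inequality and (17) give

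$$(d-2r)\,\mathbb E_\nu J_{\mathcal U}\le D_\nu+o(d).$$

By (18) and Jensen's inequality, the conditional risk is at least

$$\check\psi\Big(\frac{D_\nu+o(d)}{d-2r}\Big)-\varepsilon.$$

Averaging and applying Jensen's inequality again gives $\check\psi(b)-\varepsilon-o(1)$.

*Step 4: the upper bounds.* Let $b>0$. By continuity, there are $b'<b$ and a nonempty open set $O\subset\{0\prec\Delta\prec I\}$ on which

$$\det\Delta\ge e^{-2b'},\qquad \Psi(\Delta)\le\psi(b)+\varepsilon.$$

By (16), a uniform $U$ gives $\Delta\in O$ with probability at least $ce^{-b'd}$, for each $W$. Among $\lfloor e^B\rfloor$ independent subspaces, one does so with probability tending to one. Hence some fixed family of this size has

$$\mathbb E\min_U\Psi(\Delta)\le\psi(b)+\varepsilon+o(1).$$

For $b=0$ a single subspace suffices, since $\Delta\to I$ in probability.

Let $f'$ be the Hermite truncation of $f$ at degree $q$, and let $\zeta=\|f-f'\|$. Truncation commutes with projection onto $\mathcal P_U$, so

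$$\operatorname{dist}(f,\mathcal P_U^q)\le\sqrt{\Psi(\Delta)}+\zeta.$$

Since $n\gg d^\ell+B$, Lemma 7 applies to the kernels (8). Letting $d\to\infty$, then $q\to\infty$ and $\varepsilon\to0$, gives $\limsup\mathcal E^*\le\psi(b)$.

Under the mutual information constraint, toss an independent coin to choose between two such rules, and include its outcome in the message. The information is at most the average of the two budgets, and the risk is the average of the two risks. These mixtures approach $\check\psi(b)$. ∎

**ReLU networks.** Take Gaussian inputs and $\ell=1$, and write $x=(z,y)\in U\oplus U^\perp$. Consider a two-layer ReLU network with biases, first-layer weights in $U$ and nonzero output weights. Its NTK feature space is spanned by the products of affine functions of $x$ with functions in $\Phi$, the span of the neurons' half-space indicators in $z$.

Half-space indicators span a dense subspace of $L^2(\mathcal N(0,I_r))$. A width depending only on $r,q,\varepsilon$ thus lets $\Phi$ approximate every polynomial in $z$ of degree at most $q+1$, to relative error $\varepsilon$. The feature space then approximates every element of $\mathcal P_U^q$ to the same relative error.

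To check (7), note that every function involved has the form $h=\sum_a\varphi_a(z)\pi_a(y)$. Here the $\varphi_a\in L^4$ form a fixed finite orthonormal set, and the $\pi_a$ are polynomials of bounded degree. By independence,

$$\|h\|_{L^4}\le\sum_a\|\varphi_a\|_{L^4}\|\pi_a\|_{L^4}\le C\|h\|,$$

with $C$ independent of $d$. Lemma 7 therefore applies, and these NTKs can replace (8) in Theorem 5 and in the Gaussian case of Corollary 4.
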